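# Learning to optimize with hidden convex constraints from one label per instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many accept/reject labels are needed to learn to generate decisions for linear objectives in $\mathbb R^n$ when the feasible set is hidden and changes with an auxiliary input. Each instance supplies one strictly feasible past decision and allows a single membership query. The feasible sets follow no model. We require that they be bounded and convex, or star-shaped about the target decision, and that a known finite class $\mathcal F$ contain a generator whose decisions are feasible and nearly optimal. We give an interior point learner whose decisions are nearly feasible and nearly optimal on all but $\tilde O(n^2\log|\mathcal F|)$ instances of any such sequence, in expectation. Accuracy, conditioning and the length of the sequence enter only through logarithms. For i.i.d. instances, $\tilde O(n^2\log|\mathcal F|/\alpha)$ labels give out-of-sample failure probability $\alpha$. This is worst-case optimal up to logarithmic factors when $n$ is large and $|\mathcal F|\ge n^8$. The learner keeps weights for every generator. A second learner, for i.i.d. instances, uses polynomially more labels but searches $\mathcal F$ only by loss minimization, and does not need any generator to be nearly optimal.

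# 1. Introduction

Suppose that an organization faces a stream of optimization problems with a common objective. Whether a decision is acceptable depends on the case, in a way that an expert can judge but cannot write down. The organization has acceptable decisions for past cases, although these may be far from optimal. It wants a model that maps the features of a new case directly to a decision that is acceptable and nearly optimal.

Babier et al. (2018) formulated this problem and proposed IPMAN, which trains a classifier of feasibility and uses it as a barrier when training a generator of decisions. An oracle labels the generated decisions, and the two models are retrained. Their guarantees compare objective values, and depend on the accuracy of the learned barrier and on the training error of the generator. They do not say how many oracle labels make these errors small, or how often a new decision will be close to feasible.

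There are two obstacles to such a guarantee. First, the feasible sets may be far more complex than the decision rule we seek, so that no accurate classifier can be learned. Second, an expert can judge only a few proposals per case, whereas optimizing over one convex body takes about $n^2$ membership queries to that same body.

We show that neither obstacle prevents learning, and we determine the worst-case label complexity up to logarithmic factors. If the feasible sets are convex and a finite class $\mathcal F$ contains a good generator, then learning to solve most instances takes about as many labels as solving $\log|\mathcal F|$ of them from scratch. These labels can be collected one per instance.

## 1.1. Motivating application

In the radiation therapy application of Babier et al. (2018), the input is a CT image, the decision is a dose distribution, and the oracle stands for an oncologist. One review per patient is plausible, while thousands are not.

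The application also motivates going beyond convexity. The requirement that 90% of a target receive a prescribed dose is not convex. However, the plans that satisfy it form a set that is star-shaped about any plan that covers the entire target. Our upper bounds apply to such constraints when the benchmark generator produces plans of this kind.

## 1.2. Contribution

Write $d=\log|\mathcal F|$. For a network with $W$ weights of $b$ bits each, $d\le bW$. We assume that each feasible set lies in the unit ball, contains a ball of radius $r$ around a past decision, and is star-shaped about the benchmark decision. Our contributions are as follows.

1. If the benchmark generator is $\epsilon$-optimal, we generate decisions that are $6\epsilon$-optimal and within distance $\delta\le\epsilon$ of feasibility on all but $\tilde O(n^2d)$ instances of an arbitrary sequence, in expectation (Theorem 1). Each instance that violates the assumptions adds $\tilde O(n)$ to this bound.
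2. For i.i.d. instances, $\tilde O(n^2d/\alpha)$ labels suffice for failure probability $\alpha$ (Corollary 1). For large $n$ and $d\ge 8\log n$, some classes require $\Omega(n^2d/\alpha)$ labels, even with convex sets and an exactly optimal benchmark (Theorem 2).
3. For i.i.d. instances, $\tilde O(n/\alpha)$ rounds of labeling and exact loss minimization over $\mathcal F$, with polynomially many labels, give a generator that competes instance by instance with every such benchmark, optimal or not (Theorem 3).

The method rests on one step. We lift decisions to a cone and represent the current iterate by a Gaussian. A step shifts and stretches the Gaussian toward the decision of one generator. A step toward a feasible decision essentially never raises the rejection probability, and a single label estimates the effect of every possible step. After $\tilde O(n)$ steps, the influence of the starting point is negligible.

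# 2. Background and related work

Our analysis combines the geometry of interior point methods with tools from online learning. We discuss each in turn and identify the ideas that we borrow.

## 2.1. Interior point and membership oracle methods

Linear optimization over one convex body is possible with polynomially many membership queries (Grötschel et al. 1988). Lee et al. (2018) use $\tilde O(n^2)$ queries, and Vempala (2026) proves a nearly quadratic lower bound. These algorithms rely on repeated queries to a fixed set. Lee and Valiant (2016) optimize star-convex functions, including random functions with a common minimizer, by Gaussian sampling. They observe function values and seek a single point rather than a decision rule.

Our use of homogeneous coordinates follows Karmarkar (1984). Enlarging a Gaussian while controlling its acceptance probability is the idea behind Gaussian adaptation (Kjellström and Taxén 1981), and rank-one covariance updates are standard in evolution strategies (Hansen and Ostermeier 2001).

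## 2.2. Learning to optimize

**2.2.1. The operations research perspective.** The scenario approach gives out-of-sample feasibility when sampled constraints are fully observed (Calafiore and Campi 2005). Jabbari et al. (2016) predict solutions of partly unknown linear programs from observed optima. Contextual search uses one bit per instance, for a scalar decision with a linear threshold (Lobel et al. 2018). We observe neither constraints nor optimal decisions.

**2.2.2. The machine learning perspective.** Sridharan and Yoo (2024) study online learning with unknown constraints. Their learner stays feasible throughout, which ours does not, but their bounds depend on regression over a known class of constraints and on its eluder dimension. Hanneke et al. (2018) learn generative models with a validity oracle, using importance weights and mixtures of generators. Their bounds, like ours, depend on the generator class alone. Their goal is to fit valid examples, whereas we must improve on them.

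Bandit convex optimization also uses one observation per round (Bubeck et al. 2017, Bakhtiari et al. 2026). A rejection indicator is not convex, however. A Lipschitz convex surrogate charges only $O(\delta)$ for a violation of size $\delta$, so the direct reduction gives mistake bounds that are polynomial in $1/\delta$. We know of no earlier bound in our model that is polynomial in $n$, $d$ and $\log(1/\delta)$.

We use experts that may abstain (Freund et al. 1997), the linear multiplicative update of Cesa-Bianchi et al. (2007), and weighted majority (Littlestone and Warmuth 1994). Exploring after a geometric number of steps is a device from policy iteration (Kakade and Langford 2002). Our lower bound hides its signal in a squared inner product, as in bandit phase retrieval (Lattimore and Hao 2021).

# 3. Constrained optimization with one label per instance

We first define the learning problem. We then introduce the interior point step and prove its two basic properties.

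## 3.1. Notation

Let $\mathbb B(x,r)$ be a closed Euclidean ball and let $\mathbb B=\mathbb B(0,1)\subset\mathbb R^n$. A set $\mathcal X$ is *star-shaped about* $x\in\mathcal X$ if it contains the segment from $x$ to each of its points. For $y=(y_0,y')\in\mathbb R\times\mathbb R^n$, let $[y]=y'/y_0$ if $y_0>0$. Otherwise, let $[y]$ be a fixed point outside $\mathbb B$.

All sets and maps are measurable, logarithms are natural, and $C$ denotes an absolute constant. The notation $\tilde O$ hides powers of the logarithms of $n$, $d$, $N$, $1/r$, $1/\delta$ and $1/\alpha$.

## 3.2. Problem setup

The objective $f(x)=\mathbf f^{\mathsf T}x$ is known, and $\|\mathbf f\|\le1$. An *instance* $(u,\mathcal X,\hat x)$ consists of an input $u\in\mathcal U$, a nonempty feasible set $\mathcal X\subseteq\mathbb B$, and a past decision $\hat x\in\mathbb B$. Its optimal value is $\mathrm{OPT}=\inf_{x\in\mathcal X}f(x)$. The set $\mathcal X$ may be a function of $u$, but need not be.

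We are given a finite class $\mathcal F$ of generators $F:\mathcal U\to\mathbb B$, with $d=\log|\mathcal F|\ge1$, and parameters $r\in(0,1]$ and $0<\delta\le\epsilon\le1$.

**Definition 1.** A generator $F$ is *admissible* for an instance if $\mathbb B(\hat x,r)\subseteq\mathcal X$ and $\mathcal X$ is star-shaped about $F(u)$. It is *good* if, in addition, $f(F(u))\le\mathrm{OPT}+\epsilon$.

For convex $\mathcal X$, the star-shape condition says only that $F(u)$ is feasible.

**Definition 2.** A decision $x$ is *$(\delta,\epsilon)$-optimal* if $\operatorname{dist}(x,\mathcal X)\le\delta$ and $f(x)\le\mathrm{OPT}+\epsilon$.

This implies $f(x)-\epsilon\le\mathrm{OPT}\le f(x)+\delta$, which is the comparison of objective values used by Babier et al. (2018).

A sequence of $N\ge2$ instances is fixed in advance. At instance $i$, the learner sees $u_i$ and outputs a decision $G_i$. It then sees $\hat x_i$, submits one point $x$ of its choice, and learns whether $x\in\mathcal X_i$. It receives no other feedback.

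**Remark 1.** Some condition on shape is necessary. Take exponentially many well-separated points of equal, low cost as constant generators, and let $\mathcal X$ be a small ball together with one of these points. Each rejection then eliminates at most one generator.

## 3.3. An interior point step without a barrier

For a tolerance $\kappa\in(0,1/2]$, set
$$
h=\frac1{\sqrt{8\log(2/\kappa)}},\qquad \sigma=\frac r3\sqrt{\frac{\kappa}{n+1}},\qquad T=\Big\lceil \frac{4(n+1)}{h^2}\log\frac6{\sigma\delta}\Big\rceil. \tag{1}
$$
Then $h\le1/2$ and $T=O\big(n\log^2\frac{n}{\kappa r\delta}\big)$.

A *state* is a pair $S=(w,\Sigma)$, with $w\in\mathbb R^{n+1}$ and $\Sigma$ positive definite. The initial state is $S_0=(0,\sigma^2I)$. For $x\in\mathbb B$, a *step toward $x$* produces
$$
S\oplus x=(w+q,\ \Sigma+qq^{\mathsf T}),\qquad\text{where } q=\frac{h\,p}{\|\Sigma^{-1/2}p\|},\quad p=(1,x). \tag{2}
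$$

A *draw* from $S$ samples $v\sim\mathcal N(w,\Sigma)$ and forms two decisions,
$$
G=[v]\qquad\text{and}\qquad \bar x=[(1,\hat x)+v].
$$
The first does not use the past decision. The *rejection probability* of $S$ on an instance is $V(S)=\mathbb P(\bar x\notin\mathcal X)$. A draw *succeeds at level $\theta$* if
$$
\bar x\in\mathcal X,\qquad \|G-\bar x\|\le\delta,\qquad f(G)\le\theta+\delta. \tag{3}
$$
One label decides whether a draw succeeds. The next lemma shows that, after $T$ steps, only the first condition in (3) is in doubt.

**Lemma 1.** *(a) If $\mathbb B(\hat x,r)\subseteq\mathcal X$, then $V(S_0)\le\kappa$.*

*(b) Let $S$ be obtained from $S_0$ by at least $T$ steps toward points $x_j\in\mathbb B$ with $f(x_j)\le\theta$. Then a draw from $S$ fails at level $\theta$ with probability at most $V(S)+\kappa$.*

*Proof of Lemma 1.* (a) By Markov's inequality, $\|v\|\le r/3$ with probability at least $1-\kappa$. In that case $1+v_0\ge2/3$ and
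$$
\|\bar x-\hat x\|=\frac{\|v'-v_0\hat x\|}{1+v_0}\le\frac{\sqrt2\,r/3}{2/3}<r.
$$

(b) We may replace $\theta$ by $\max_jf(x_j)$, so that $|\theta|\le1$. Let $q_j$ be the increments in (2). Consider a nonzero vector $a$ with $a^{\mathsf T}q_j\ge0$ for all $j$, and put $s^2=a^{\mathsf T}\Sigma a$. The covariance only increases, so Cauchy–Schwarz gives $a^{\mathsf T}q_j\le hs$. Hence
$$
s^2=\sigma^2\|a\|^2+\sum_j(a^{\mathsf T}q_j)^2\le\sigma^2\|a\|^2+hs\,a^{\mathsf T}w.
$$
Since $s\ge\sigma\|a\|$, it follows that $a^{\mathsf T}w\ge(s-\sigma\|a\|)/h$. By the Gaussian tail bound, with probability at least $1-e^{-1/(8h^2)}=1-\kappa/2$,
$$
a^{\mathsf T}v\ \ge\ \frac{s/2-\sigma\|a\|}{h}. \tag{4}
$$

First take $a=(1,0)$. Since $\|q_j\|^2\le2q_{j,0}^2$, we have $\operatorname{tr}\Sigma\le(n+1)s^2$. Each step multiplies $\det\Sigma$ by $1+h^2\ge e^{h^2/2}$. The arithmetic-geometric mean inequality and (1) give
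$$
s^2\ge(\det\Sigma)^{1/(n+1)}\ge\sigma^2e^{h^2T/(2(n+1))}\ge(6/\delta)^2.
$$
Thus (4) yields $v_0\ge2/(\delta h)$. Next take $a=(\theta,-\mathbf f)$. Then (4) yields $\mathbf f^{\mathsf T}v'-\theta v_0\le\sqrt2\sigma/h$.

Both inequalities hold with probability at least $1-\kappa$, and together they imply $f(G)\le\theta+\delta$. Finally, $v_0(G-\bar x)=\bar x-\hat x$. If $\bar x\in\mathcal X$, then $\|G-\bar x\|\le2/v_0\le\delta$. ∎

We now use one label to evaluate all possible steps. The density of $\mathcal N(h,1+h^2)$ with respect to $\mathcal N(0,1)$ is
$$
\rho(t)=\frac1{\sqrt{1+h^2}}\exp\Big(\frac{(1+ht)^2}{2(1+h^2)}-\frac12\Big).
$$
Let $\tilde\rho(t)$ be the value of $\rho$ at the point of $[-1/h,1/h]$ nearest to $t$. To *probe* a state $S$, sample $z\sim\mathcal N(0,I)$ and submit $[(1,\hat x)+w+\Sigma^{1/2}z]$. Let $Y=1$ if this point is rejected and $Y=0$ otherwise, so that $\mathbb EY=V(S)$. For every $x\in\mathbb B$, define the score
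$$
\ell(x)=Y\,\tilde\rho(e_x^{\mathsf T}z),\qquad e_x=\frac{\Sigma^{-1/2}(1,x)}{\|\Sigma^{-1/2}(1,x)\|}. \tag{5}
$$

**Lemma 2.** *For every $x\in\mathbb B$, we have $0\le\ell(x)\le5Y$ and*
$$
V(S\oplus x)\le\mathbb E\,\ell(x)+\kappa.
$$
*If $\mathcal X$ is star-shaped about $x$, then $\mathbb E\,\ell(x)\le V(S)$.*

*Proof of Lemma 2.* The function $\rho$ is minimized at $-1/h$ and increases to the right of that point. Hence $\tilde\rho$ is nondecreasing, $\tilde\rho\le\rho$, and $\tilde\rho\le e^{3/2}<5$.

In the coordinates $z$, the step replaces $\mathcal N(0,I)$ by $\mathcal N(he_x,I+h^2e_xe_x^{\mathsf T})$. Therefore $V(S\oplus x)=\mathbb E[Y\rho(e_x^{\mathsf T}z)]$. Replacing $\rho$ by $\tilde\rho$ lowers this by at most
$$
\mathbb P\big(|\mathcal N(h,1+h^2)|>1/h\big)\le2\exp\Big(-\frac{(1/h-h)^2}{2(1+h^2)}\Big)\le2e^{-1/(8h^2)}=\kappa.
$$

Suppose now that $\mathcal X$ is star-shaped about $x$. If $[y]\in\mathcal X$ and $t\ge0$, then $[y+t(1,x)]$ lies on the segment from $[y]$ to $x$, and so belongs to $\mathcal X$. The vector $\Sigma^{1/2}e_x$ is a positive multiple of $(1,x)$. Thus, once the component of $z$ orthogonal to $e_x$ is fixed, $Y$ is a nonincreasing function of $e_x^{\mathsf T}z$. A nonincreasing and a nondecreasing function of one random variable have nonpositive covariance. Consequently,
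$$
\mathbb E\,\ell(x)\le\mathbb EY\cdot\mathbb E\tilde\rho\le\mathbb EY\cdot\mathbb E\rho=V(S).\qquad∎
$$

# 4. An interior point method over generators

The learner has two tasks: to find a feasible decision below a given cost level, and to find the right level. It keeps weights $W(F)$ for the first task and $Q(F)$ for the second. All weights are initially $1$.

## 4.1. Overview of the main algorithm

Set $\kappa=1/N$ in (1), and let $\eta=1/(50T)$. For an input $u$ and a level $\theta$, let
$$
\mathcal A_\theta=\{F\in\mathcal F: f(F(u))\le\theta\},
$$
and let $\pi$ be the distribution on $\mathcal A_\theta$ proportional to $W$. A *path* starts at $S_0$ and repeatedly steps toward $F(u)$, with a fresh $F\sim\pi$ each time. Each of the two routines below uses its own path and its own independent geometric variable $\tau$, where
$$
\mathbb P(\tau=t)=\frac1{T+1}\Big(\frac T{T+1}\Big)^t,\qquad t=0,1,\dots
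$$

- **Trial$(\theta)$.** Follow a path for $T+\tau$ steps and draw from its final state. The trial succeeds if (3) holds.
- **Train$(\theta)$.** Follow a path for $\tau$ steps and probe its final state. Put $\ell_F=\ell(F(u))$ and $\bar\ell=\sum_F\pi(F)\ell_F$. For each $F\in\mathcal A_\theta$, multiply $W(F)$ by $1+\eta(\bar\ell-\ell_F)$.

If $\mathcal A_\theta$ is empty, the trial fails and training does nothing. Instance $i$ is handled as follows.

1. Let $\theta_i^+$ be a $Q$-weighted median of the costs $f(F(u_i))$, and let $\theta_i^-=\theta_i^+-4\epsilon$.
2. Run Trial$(\theta_i^+)$ without requesting a label. Denote its decisions by $G_i$ and $\bar x_i$, and output $G_i$.
3. Spend the label on one of four actions, chosen uniformly at random:
   - Run Train$(\theta_i^+)$.
   - Run Train$(\theta_i^-)$.
   - Run a new Trial$(\theta_i^+)$. If it fails, halve $Q(F)$ for all $F$ with $f(F(u_i))\le\theta_i^+$.
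   - Run Trial$(\theta_i^-)$. If it succeeds, halve $Q(F)$ for all $F$ with $f(F(u_i))\ge\theta_i^+$.

Call instance $i$ a *mistake* unless $G_i$ is $(\delta,6\epsilon)$-optimal and $\bar x_i$ is feasible with $f(\bar x_i)\le\mathrm{OPT}_i+7\epsilon$. Thus, apart from mistakes, the learner is nearly feasible from the input alone, and exactly feasible if it may also use the past decision.

**Theorem 1.** *Suppose that some $F^*\in\mathcal F$ is good for all but at most $K$ of the $N$ instances. Then the expected number of mistakes is at most*
$$
C\,(T^2d+TK),\qquad\text{where } T=O\Big(n\log^2\frac{nN}{r\delta}\Big).
$$

The learner does not need to know $K$. We analyze the two sets of weights in turn.

## 4.2. Learning to generate feasible decisions

Let $\mu_i(\theta)$ be the probability that Trial$(\theta)$ fails on instance $i$, given the weights at the start of that instance. Let $\mathcal I$ be the set of instances at which Train is run at a level $\theta_i$ with $f(F^*(u_i))\le\theta_i$.

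**Lemma 3.** *Under the hypothesis of Theorem 1,*
$$
\mathbb E\sum_{i\in\mathcal I}\mu_i(\theta_i)\le M:=313\,T^2d+36\,TK.
$$

*Proof of Lemma 3.* Training keeps the weights positive and preserves their sum, so $W(F^*)\le e^d$ at all times. Write $\ell_i^*$ for the score of $F^*$ at instance $i$. We have $|\bar\ell_i-\ell^*_i|\le5Y_i$, and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. Taking the logarithm of the final weight of $F^*$ gives
$$
\sum_{i\in\mathcal I}(\bar\ell_i-\ell_i^*)\le\frac d\eta+25\eta\sum_{i\in\mathcal I}Y_i=50Td+\frac1{2T}\sum_{i\in\mathcal I}Y_i. \tag{6}
$$

Condition on everything that precedes a call to Train at an instance $i\in\mathcal I$. Let $V_t$ be the rejection probability after $t$ steps, averaged over the path. Put $\bar V_i=\mathbb EV_\tau$, which is the conditional mean of $Y_i$. Since $\tau$ is geometric,
$$
\bar V_i=\frac{V_0}{T+1}+\frac T{T+1}\,\mathbb EV_{\tau+1}.
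$$
Averaging the first inequality on $V$ in Lemma 2 over $\pi$ and over the path, we obtain
$$
\mathbb E\bar\ell_i\ \ge\ \mathbb EV_{\tau+1}-\kappa\ =\ \bar V_i+\frac{\bar V_i-V_0}{T}-\kappa.
$$

If $F^*$ is admissible, then $V_0\le\kappa$ by Lemma 1(a), and $\mathbb E\ell_i^*\le\bar V_i$ by Lemma 2. In this case $\mathbb E(\bar\ell_i-\ell^*_i)\ge\bar V_i/T-2\kappa$. Otherwise, $\mathbb E(\bar\ell_i-\ell^*_i)\ge-5\ge\bar V_i/T-6$. Taking expectations in (6) and using $\kappa N=1$ gives
$$
\mathbb E\sum_{i\in\mathcal I}\bar V_i\le100T^2d+4T+12TK.
$$

Finally, $\mathbb P(T+\tau=t)\le(1+1/T)^T\,\mathbb P(\tau=t)\le3\,\mathbb P(\tau=t)$ for every $t$. Lemma 1(b) therefore gives $\mu_i(\theta_i)\le3\bar V_i+\kappa$. Summing over $\mathcal I$ proves the claim. ∎

## 4.3. Learning the optimal value

A success at the lower level shows that half of the generators, by weight, are too expensive. A failure at the upper level is evidence that half are too optimistic. Lemma 3 limits how often this evidence is misleading.

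*Proof of Theorem 1.* Put $\phi_i=f(F^*(u_i))$, $\mu_i^\pm=\mu_i(\theta_i^\pm)$ and $D_i^\pm=\mathbf 1\{\phi_i\le\theta_i^\pm\}\,\mu_i^\pm$. Each action has probability $1/4$, so Lemma 3 gives
$$
\mathbb E\sum_i(D_i^++D_i^-)\le4M. \tag{7}
$$
Let $H$ count the instances at which weights are halved, and let $H^*$ count those at which $Q(F^*)$ is halved. Then
$$
\mathbb EH=\tfrac14\,\mathbb E\sum_i(\mu_i^++1-\mu_i^-). \tag{8}
$$

By (7), the third action halves $Q(F^*)$ at most $M$ times in expectation. If the trial in the fourth action succeeds, then (3) gives $\mathrm{OPT}_i\le\theta_i^-+2\delta\le\theta_i^+-2\epsilon$. When $F^*$ is good, this implies $\phi_i<\theta_i^+$, so its weight is not halved. Hence $\mathbb EH^*\le M+K$.

Each halving removes at least a quarter of the total weight. Thus $2^{-H^*}\le e^d(3/4)^H$, which gives $H\le4(d+H^*)$ and
$$
\mathbb EH\le4(d+M+K). \tag{9}
$$

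Now consider an instance for which $F^*$ is good. If $\phi_i>\theta_i^-$, then $\theta_i^+<\mathrm{OPT}_i+5\epsilon$. If the trial in Step 2 also succeeds, then by (3) there is no mistake. The conditional probability of a mistake is therefore at most
$$
\mu_i^++\mathbf 1\{\phi_i\le\theta_i^-\}\ \le\ \mu_i^++(1-\mu_i^-)+D_i^-.
$$
By (7)–(9), the expected number of mistakes is at most $K+16(d+M+K)+4M$. ∎

# 5. Generalization to unseen instances

Suppose now that instances are i.i.d. We train on $N$ of them, choose $i$ uniformly from $\{1,\dots,N\}$, and freeze the weights held at the start of instance $i$. Steps 1 and 2 then define a randomized generator $G$ that needs neither an oracle nor a past decision. In this section, probabilities are over the training data, the learner's randomness and the new instance.

**Corollary 1.** *If some $F^*\in\mathcal F$ is good with probability at least $1-\nu$, then*
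$$
\mathbb P\big\{G(u)\text{ is not }(\delta,6\epsilon)\text{-optimal}\big\}\le C\Big(\frac{T^2d}N+T\nu\Big).
$$
*In particular, if $\nu=0$, then $N=\tilde O(n^2d/\alpha)$ labels give failure probability at most $\alpha$.*

*Proof of Corollary 1.* The weights at the start of instance $i$ are independent of that instance. Their failure probability on a new instance is thus at most the probability of a mistake at $i$. Average over $i$, and apply Theorem 1 conditionally on the sequence, using $\mathbb EK\le\nu N$. ∎

If the training sets $\mathcal X_i$ were revealed in full and $\nu=0$, then $O(d/\alpha)$ instances would suffice, by selecting any generator that is good on all of them. The next result shows that the additional factor $n^2$ is the true cost of observing one label per instance.

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $m\ge n^8$ be an integer, and let $0<\alpha\le1/8$. There are an objective and a class $\mathcal F$ of $m$ generators such that, for every learner that takes one label from each of*
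$$
N\le\frac{c\,n^2\log m}{\alpha}
$$
*i.i.d. instances, some distribution of instances satisfies the following.*

1. *Every feasible set is convex, is determined by its input, and contains $\mathbb B(\hat x,1/(16n))$, where $\hat x=0$.*
2. *One generator in $\mathcal F$ is feasible and exactly optimal on every instance.*
3. *With probability greater than $\alpha$, the learner's decision for a new input is not $(\frac1{24},\frac1{24})$-optimal.*

The proof is in EC.1. The learner may be adaptive and randomized, and its decisions need not come from $\mathcal F$. Taking $\delta=\epsilon=1/144$ and $r=1/(16n)$ shows that Corollary 1 with $\nu=0$ is optimal up to powers of $\log(nd/\alpha)$. Taking $\alpha=1/8$ and freezing an online learner as above shows that $\Omega(n^2d)$ expected mistakes are unavoidable in Theorem 1 on sufficiently long sequences, for the same range of $n$ and $|\mathcal F|$.

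# 6. Training by loss minimization

The algorithm of Section 4 takes time at least linear in $|\mathcal F|$. We now give a version with the structure of IPMAN, which alternates between labeling a batch of decisions and training one generator. The score (5) takes the place of the learned barrier. This version also does not assume that any generator is nearly optimal.

**Theorem 3.** *Let the instances be i.i.d., and let $\alpha,\beta\in(0,1)$. Suppose that the set $\mathcal F_0$ of almost surely admissible generators is nonempty. There is a learner that takes one label from each of*
$$
\tilde O\big(n^3(d+\log(1/\beta))/\alpha^5\big)
$$
*instances and solves $\tilde O(n/\alpha)$ empirical loss minimization problems over $\mathcal F$ exactly. It returns a randomized generator $G$ built from their solutions. With probability at least $1-\beta$ over training, every $F\in\mathcal F_0$ satisfies*
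$$
\mathbb P\big\{\operatorname{dist}(G(u),\mathcal X)\le\delta\ \text{ and }\ f(G(u))\le f(F(u))+2\epsilon\big\}\ge1-\alpha.
$$

*Proof of Theorem 3.* Set
$$
J=\lceil\log_2(2/\epsilon)\rceil,\qquad \gamma=\frac{\alpha}{4(J+1)},\qquad \zeta=\frac{\gamma^2}{3T}.
$$
In (1), take $\kappa=(\gamma r\delta/n)^C$, with $C$ large enough that $\kappa\le\zeta/2$.

We first describe a routine for a given level function $\theta(u)$. It maintains a state $S(u)$ and a step count $t(u)$, initially $S_0$ and $0$. Both are computed from $u$ by replaying the generators selected so far. Define
$$
\Gamma_F=\{u:f(F(u))\le\theta(u),\ t(u)<T\},\qquad L_F=\mathbf 1\{u\in\Gamma_F\}\Big(\ell(F(u))-Y-\frac\gamma T\Big),
$$
where $Y$ and $\ell$ come from a probe of $S(u)$. In each round, probe a fresh batch of instances and find the $F$ that minimizes the batch average of $L_F$. If the minimum exceeds $-2\zeta$, stop. Otherwise, for all $u\in\Gamma_F$, replace $S(u)$ by $S(u)\oplus F(u)$ and increase $t(u)$ by one. We allow at most $12T/\gamma+1$ rounds.

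The routine will be called $J+1$ times. Since $|L_F|\le5$, Hoeffding's inequality and a union bound show that batches of size $\tilde O((d+\log(1/\beta))/\zeta^2)$ make every batch average accurate to within $\zeta$, with probability at least $1-\beta$. Assume that this event holds.

Consider the potential
$$
\Phi=\mathbb E\,V(S(u))-\frac\gamma T\,\mathbb E\,t(u).
$$
Initially $\Phi\le\kappa\le\gamma$, and always $\Phi\ge-\gamma$. By Lemma 2, an update changes $\Phi$ by at most $\mathbb EL_F+\kappa\le-\zeta/2$. There are therefore at most $4\gamma/\zeta=12T/\gamma$ updates, and the stopping test is met within the allowed rounds. At that time,
$$
\mathbb E\,V(S(u))\le\Phi+\gamma\le2\gamma.
$$

Call $u$ *finished* if $t(u)=T$ when the routine stops. Lemma 1(b) gives
$$
\mathbb P\{u\text{ is finished, and a draw from }S(u)\text{ fails at level }\theta(u)\}\le3\gamma. \tag{10}
$$
For $F\in\mathcal F_0$, Lemma 2 gives $\mathbb EL_F\le-(\gamma/T)\,\mathbb P(\Gamma_F)$, while the stopping test gives $\mathbb EL_F\ge-3\zeta=-\gamma^2/T$. Hence
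$$
\mathbb P\{f(F(u))\le\theta(u),\text{ and }u\text{ is not finished}\}\le\gamma. \tag{11}
$$

We now bisect separately for each input. Call the routine with $\theta\equiv1$, keep its state, and assign every input the interval $[-1,1]$. In each of $J$ further calls, let $\theta(u)$ be the midpoint of the interval of $u$. If $u$ is finished, move the upper endpoint to $\theta(u)$ and keep the new state instead. Otherwise, move the lower endpoint to $\theta(u)$. Let $G(u)$ be the decision $[v]$ drawn from the kept state.

Fix $F\in\mathcal F_0$, and imagine a draw from the final state of every call. With probability at least $1-4\gamma(J+1)=1-\alpha$, none of the events in (10) and (11) occurs. Then $u$ is finished in the first call, its lower endpoint never exceeds $f(F(u))$, and the kept draw succeeds at the upper endpoint. The final interval has length at most $\epsilon$, so (3) gives the guarantee. The number of rounds is $O(JT/\gamma)=\tilde O(n/\alpha)$. Multiplying by the batch size gives the number of labels. ∎

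# 7. Conclusion

Learning to optimize with hidden convex constraints does not require learning the constraints. Given strictly feasible past decisions and a finite class that contains a good generator, one label per instance is enough. The worst-case number of labels is $n^2\log|\mathcal F|/\alpha$ up to logarithmic factors, for large $n$ and $|\mathcal F|\ge n^8$. The upper bounds extend to sets that are star-shaped about the benchmark decision.

These results concern labels rather than running time. The optimal learner enumerates the class, and the second learner assumes exact minimization of a nonconvex loss. Both may submit infeasible decisions during training. Whether the optimal label complexity can be reached by loss minimization alone remains open.

# Electronic Companion

## EC.1. Proof of the lower bound (Theorem 2)

We construct feasible sets that lie close to a hidden two-dimensional plane. A label then depends on the correct generator mainly through a squared inner product, which is typically of order $1/n$.

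**The instances.** Let $k=n-1$. Write decisions as $(s,x)\in\mathbb R\times\mathbb R^k$, and set $f(s,x)=-s$ and $\mathcal P=\{(s,x)\in\mathbb B:s\le1/2\}$. An input is a list $u=(p_1,\dots,p_m)$ of independent uniform vectors in $\{\pm k^{-1/2}\}^k$. The generators are $F_j(u)=(1/2,\,p_j/2)$. For a unit vector $p$, define
$$
g_p(s,x)=k\,\|x-(p^{\mathsf T}x)p\|+(s-p^{\mathsf T}x)_+,\qquad \psi(g)=\min\{1,(8g-1)_+\}.
$$
The function $g_p$ is convex, and $\psi$ is nondecreasing and $8$-Lipschitz. Let $\xi\in[1/8,1/4]$ have distribution function $\psi^2$.

In the $j$-th distribution, an instance is *restricted* with probability $2\alpha$. Its feasible set is then $\mathcal P\cap\{g_{p_j}\le\xi\}$, and otherwise it is $\mathcal P$. For now, the restriction and $\xi$ are drawn independently of each other and of the input.

We have $g_{p_j}(F_j(u))=0$, so $F_j$ is feasible and optimal. On $\mathbb B(0,1/(16n))$, we have $g_{p_j}\le(k+\sqrt2)/(16n)\le1/8$, so this ball is always feasible.

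**The information in one label.** A query outside $\mathcal P$ is always rejected. A query $(s,x)\in\mathcal P$ is rejected with probability $b_j=2\alpha\psi_j^2$, where $\psi_j=\psi(g_{p_j}(s,x))$. We compare this with a probability that does not depend on $j$:
$$
b_0=2\alpha(\psi_0^2+k^{-2})\in(0,1/2],\qquad \psi_0=\psi(k\|x\|+s_+).
$$
Let $e=x/\|x\|$, or any unit vector if $x=0$, and put $t_j=e^{\mathsf T}p_j$. We claim that
$$
|\psi_j-\psi_0|\le8(t_j^2+1/k),\qquad \psi_j\le\psi_0+8/k. \tag{EC.1}
$$
If $\|x\|\le1/k$, the first term of $g_{p_j}$ equals $k\|x\|(1-t_j^2)^{1/2}$, which lies in $[k\|x\|-t_j^2,\ k\|x\|]$. The second term differs from $s_+$ by at most $1/k$. If $\|x\|>1/k$, then $\psi_0=1$, and also $\psi_j=1$ unless $t_j^2>3/4$. This proves the claim in both cases.

By (EC.1),
$$
(\psi_j^2-\psi_0^2)^2\le64(t_j^2+1/k)^2(2\psi_0+8/k)^2\le C(t_j^4+k^{-2})(\psi_0^2+k^{-2}).
$$
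The relative entropy between the two labels therefore satisfies
$$
\mathrm{kl}(b_j\|b_0)\le\frac{(b_j-b_0)^2}{b_0(1-b_0)}\le C\alpha\,(t_j^4+k^{-2}). \tag{EC.2}
$$

**No query is correlated with many generators.** For fixed weights $\lambda_j\ge0$,
$$
\mathbb E\sup_{\|e\|=1}\sum_j\lambda_j(e^{\mathsf T}p_j)^4\le\frac3{k^2}\sum_j\lambda_j+\Big(\sum_j\lambda_j^2\Big)^{1/2}. \tag{EC.3}
$$
Indeed, $\mathbb E(e^{\mathsf T}p_j)^4\le3/k^2$ for each fixed $e$. The deviation of the sum from its mean is bounded, uniformly in $e$, by the Euclidean norm of the tensor $\sum_j\lambda_j(p_j^{\otimes4}-\mathbb Ep_j^{\otimes4})$. By independence, the expected square of this norm is at most $\sum_j\lambda_j^2$.

Let $\mathbb P_j$ be the law of the learner's random seed, the inputs and the labels under the $j$-th distribution. Let $\mathbb Q$ be the law when queries in $\mathcal P$ are instead rejected with probability $b_0$. The likelihood ratio $Z_i(j)$ of $\mathbb P_j$ to $\mathbb Q$ after $i$ instances is a nonnegative $\mathbb Q$-martingale with mean one. Let $\tau_j$ be the first $i$ with $Z_i(j)>\sqrt m$, and put
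$$
\lambda_j=\frac1m\,Z_i(j)\,\mathbf 1\{\tau_j>i\}.
$$
Under $\mathbb Q$, these weights are independent of the next input. They satisfy $\lambda_j\le m^{-1/2}$ and $\mathbb E_{\mathbb Q}\sum_j\lambda_j\le1$. Hence $\mathbb E_{\mathbb Q}(\sum_j\lambda_j^2)^{1/2}\le m^{-1/4}\le k^{-2}$.

Let $e$ be any unit vector that the learner chooses after seeing input $i+1$, where $0\le i\le N$, and let $p_j$ refer to that input. A change of measure and (EC.3) give
$$
\frac1m\sum_j\mathbb E_j\big[\mathbf 1\{\tau_j>i\}(e^{\mathsf T}p_j)^4\big]=\mathbb E_{\mathbb Q}\sum_j\lambda_j(e^{\mathsf T}p_j)^4\le\frac4{k^2}. \tag{EC.4}
$$

**The correct generator remains hidden.** Let $\Delta_j$ be the relative entropy of $\mathbb P_j$ with respect to $\mathbb Q$ for the history stopped at $\min\{\tau_j,N\}$. The chain rule, (EC.2) and (EC.4) give
$$
\frac1m\sum_j\Delta_j\le\frac{C\alpha N}{k^2}.
$$
The maximal inequality for nonnegative martingales gives $\mathbb Q(\tau_j\le N)\le m^{-1/2}$. For any event $E$ of the stopped history, data processing gives $\mathbb P_j(E)\log(1/\mathbb Q(E))\le\Delta_j+\log2$. Therefore,
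$$
\frac1m\sum_j\mathbb P_j(\tau_j\le N)\le\frac{2(C\alpha N/k^2+\log2)}{\log m}\le\frac18, \tag{EC.5}
$$
provided that $c$ is small and $n_0$ is large.

**The new instance.** Suppose that the output $(s,x)$ is $(\frac1{24},\frac1{24})$-optimal for a restricted instance. Then $s\ge11/24$, and some feasible $(s',x')$ lies within distance $1/24$ of the output. Feasibility gives $p_j^{\mathsf T}x'\ge s'-1/4\ge1/6$. Thus $p_j^{\mathsf T}x\ge1/8$ and $\|x\|\le2$, so the direction $e$ of $x$ satisfies $e^{\mathsf T}p_j\ge1/16$.

By (EC.5), (EC.4) with $i=N$, and Markov's inequality, the average over $j$ of $\mathbb P_j(e^{\mathsf T}p_j\ge1/16)$ is at most $1/8+4\cdot16^4/k^2$. This is at most $1/4$ for large $n_0$. Whether the new instance is restricted is independent of its input and of the output. For some $j$, the failure probability is therefore at least $\frac34\cdot2\alpha=\frac32\alpha$.

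It remains to make the feasible set a function of the input. Append to each input an independent uniform label from a large finite set, which the generators ignore. The argument above is unaffected. Now draw the restriction and $\xi$ once for each possible input. The new experiment can be coupled with the old one unless an input repeats among the $N+1$ instances. This has probability less than $\alpha/2$ when the appended set is large enough. Hence some fixed assignment of feasible sets to inputs has failure probability greater than $\alpha$. ∎
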